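# A NOTE ON LAGRANGIAN SADDLE-POINTS WITHOUT LOCAL CONVEXITY

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

**1.1** Hurwicz and Uzawa [5] prove a saddle-point theorem for concave programs in complete metric linear spaces (F-spaces) ordered by closed spanning cones with non-empty cores.¹ From the case of $(\ell_p)$, $p<1$, they conclude that local convexity is not necessary. That case is in fact not covered, because the orthant of $(\ell_p)$ has an empty core.² Moreover, by Baire's theorem, a closed cone with a core point in an F-space already has an interior. Their note therefore does not decide whether local convexity can be dispensed with when the cone has no interior.

We answer this question for the weakest possible regularity condition, Gale's condition (G) below. For closed spanning *normal* cones, such as the usual orthants, local convexity is necessary. Nevertheless, we construct an F-space which is not locally convex, whose continuous linear functionals separate points, and in which (G) gives a saddle-point for *every* spanning cone. In this space every closed spanning convex set is an intersection of closed half-spaces. One of its non-zero quotients has no closed spanning cone except the whole space.

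**1.2** Let $\mathcal Z$ be an F-space ordered by a cone $P$, and let $X$ be a convex subset of a linear space. Let $f:X\to\mathbb R$ and $g:X\to\mathcal Z$ be concave, and let $x_0$ maximize $f(x)$ subject to $g(x)\geqq0$. We call these data a *program*.³ With $\Phi(x,z^*)=f(x)+z^*[g(x)]$, a saddle-point is a pair $(x_0,z_0^*)$, with $z_0^*\geqq0$ linear and continuous, such that

$$\Phi(x,z_0^*)\le\Phi(x_0,z_0^*)\le\Phi(x_0,z^*)$$

for all $x\in X$ and $z^*\geqq0$. These inequalities are equivalent to

$$f(x)+z_0^*[g(x)]\le f(x_0)\qquad(x\in X).\tag{1}$$

Consider two regularity conditions, the first of which is taken from [5].

**(R'')** Each non-null non-negative linear functional is positive at some point of $g(X)$.

**(G)** There is a neighborhood $U$ of $0$ such that $f(x)\le f(x_0)+t$ whenever $x\in X$, $t>0$, $z\in U$ and $g(x)+tz\geqq0$.

Condition (G) says that additional resources yield a gain at a bounded rate. It follows from (1), with $U=\{z:z_0^*(z)<1\}$. Thus every sufficient condition for a saddle-point implies (G). In locally convex spaces (G) is itself sufficient; this goes back to Gale [4] and Rockafellar [15].

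**1.3** Two examples show what happens in $(\ell_p)$. Recall Klee's theorem [12], called Lemma A in [5]: a linear functional which is non-negative on a closed spanning cone in an F-space is continuous.

First, let $0<p<\infty$, $X=\mathbb R$, $f(x)=x$, and $g(x)_j=2^{-j}(1-jx)$. Then $x_0=0$, and (R'') holds because all coordinates of $g(0)$ are positive. By (1), a multiplier vanishes at $g(0)$. It is therefore null, and (1) fails at $x=1$. In $(L_p)$, $1\le p<\infty$, the function $g(x)(t)=1+x\log t$ serves equally well. Failures of this kind are familiar; for programming with such cones, cf. Borwein and Lewis [2].

Second, for $p<1$ even (R'') and (G) together are insufficient. Divide the positive integers into blocks $I_n$ whose sizes $N_n$ satisfy $N_n^{1/p-1}\ge4^n$. Let $b\in\ell_p$ be strictly positive and constant on each block. On the orthant $X=P$, put

$$f(x)=\sum_{n\ge1}2^{-n}N_n^{1/p}\min_{j\in I_n}x_j,\qquad g(x)=b-x.$$

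If $x\leqq b+z$, then $f(x)\le f(b)+\|z\|_p$. Hence $x_0=b$ is a maximizer and (G) holds. So does (R''), since $g(0)=b$. A multiplier would be a bounded sequence. But (1), applied to $x=b+1_{I_n}$, makes its mean over $I_n$ at least $2^n$.

**1.4** The second example reflects a failure of the Hahn–Banach theorem. Duren, Romberg and Shields [3] asked whether such failures occur in every F-space which is not locally convex. Kalton [6] proved that they do:

> An F-space is locally convex if every continuous linear functional on each of its closed subspaces has a continuous linear extension to the whole space.

In particular, an F-space is locally convex if all its closed convex sets are intersections of closed half-spaces. Kalton [10] later showed that completeness is essential in the quoted theorem. We keep completeness and confine the separation property to spanning sets, the sets occurring in Klee's theorem. We know of no earlier example showing that this does not force local convexity.

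Our space is a twisted sum of the type introduced by Kalton [7], Ribe [13] and Roberts [14]. The use of Lipschitz functions of $\log(|a_j|/\|a\|)$ to define such sums is due to Kalton and Peck [11]. The new step is Lemma 2.3. We take periodic functions with widely separated periods. Averages of a single bounded sequence then produce all the non-convexity of the space, and do so with both signs, however that sequence is majorized in the ordering.

**1.5** The main theorem is stated in 2.1 and proved in 2.2–2.5. In 2.6 we characterize the closed spanning cones for which (G) suffices, and show that the spanning hypothesis cannot be omitted. Section 3 gives applications.

We shall use one standard consequence of the open mapping theorem (cf. [12], and [1], Chapter 2).⁴

**(D)** If $P$ is a closed spanning cone in an F-space and $U$ is a neighborhood of $0$, then $(P\cap U)-(P\cap U)$ is a neighborhood of $0$.

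## 2. A Theorem on Saddle-Points for Spanning Cones.

**2.1 Theorem.** *There is a separable, locally bounded F-space $\mathcal Z_0$ which is not locally convex, whose continuous linear functionals separate points, and which has the following properties.*

(i) *Every closed convex set which spans $\mathcal Z_0$ is an intersection of closed half-spaces.*

(ii) *If $\mathcal Z_0$ is ordered by any spanning cone, closed or not, a program has a saddle-point if and only if it satisfies (G).*

(iii) *$\mathcal Z_0$ is isomorphic to a closed subspace of $(S)$, and of $(L_p)$ for every $0<p<1$.*

*Assertions (i) and (ii) also hold in $\mathcal Z_0\times E$ for every Banach space $E$.*

**2.2 The space.** Put $\theta_k=2^{-k^2}$ for $k\ge1$, so that $\sum 2^k\theta_k<2$. Let $H$ be the Banach space of real sequences $y$ with

$$|y|_H=\sum_k2^k|y_k|<\infty .$$

For $a\in\ell_1$ define

$$\Omega_k(a)=\sum_j a_j\sin\Big(\theta_k\log\frac{|a_j|}{\|a\|_1}\Big),\qquad
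\alpha_k(a)=\sum_j a_j\,e^{\,i\theta_k\log|a_j|},$$

omitting the terms with $a_j=0$. The map $\Omega=(\Omega_k)$ satisfies $\Omega(\lambda a)=\lambda\Omega(a)$ for all real $\lambda$, and $|\Omega_k(a)|\le\|a\|_1$. Since $|r\log r|\le1$ on $(0,1]$,

$$|\Omega_k(a)-\operatorname{Im}\alpha_k(a)|\le\theta_k\qquad(\|a\|_1\le1).\tag{2}$$

The odd function $\psi(r)=r\sin(\theta_k\log|r|)$ satisfies

$$|\psi(r+r')-\psi(r)-\psi(r')|\le\theta_k(|r|+|r'|).$$

Indeed, for $r,r'>0$ the left side is at most

$$\theta_k\Big[r\log\frac{r+r'}{r}+r'\log\frac{r+r'}{r'}\Big]\le\theta_k(r+r').$$

The general case follows because two of the numbers $r,r',-r-r'$ have the same sign. Summing over coordinates and using (2), we obtain

$$|\Omega_k(a+a')-\Omega_k(a)-\Omega_k(a')|\le4\theta_k$$

when $\|a\|_1+\|a'\|_1=1$. By homogeneity,

$$|\Omega(a+a')-\Omega(a)-\Omega(a')|_H\le8(\|a\|_1+\|a'\|_1).\tag{3}$$

Now define

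$$\mathcal Z_0=\{(a,y):a\in\ell_1,\ y-\Omega(a)\in H\},\qquad
\|(a,y)\|=\|a\|_1+|y-\Omega(a)|_H .$$

By (3), $\mathcal Z_0$ is a linear space and

$$\|z+z'\|\le9(\|z\|+\|z'\|).\tag{4}$$

Thus $\|\cdot\|$ is a quasi-norm and defines a locally bounded, metrizable linear topology. We identify $H$ isometrically with $\{0\}\times H$. We also write $\sigma(a)=(a,\Omega(a))$, so that $\|\sigma(a)\|=\|a\|_1$.

*Completeness.* If $z_n=(a^n,y^n)$ is a Cauchy sequence, then $a^n\to a$ in $\ell_1$ and $\sigma(a-a^n)\to0$. The sequence $z_n+\sigma(a-a^n)-\sigma(a)$ is Cauchy and lies in $H$. Hence it converges, and so does $z_n$.

*Separability.* Let $e_n$ denote the unit sequences and put $v_n=\sigma(e_n)=(e_n,0)$. If $a'$ is finitely supported and close to $a$, then $(a,y)-\sigma(a-a')$ is close to $(a,y)$ and lies in $H+\operatorname{span}\{v_n\}$. So the pairs of finitely supported sequences form a dense subspace.

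*Functionals.* The coordinates are continuous, since $|a_j|\le\|z\|$ and $|y_k|\le\|z\|$. They separate points.

*Failure of local convexity.* The mean of $m$ distinct unit vectors $v_n$ has quasi-norm

$$1+\sum_k2^k|\sin(\theta_k\log m)|.$$

This exceeds $2^{k-1}$ when $\log m$ is within $1$ of $\pi/(2\theta_k)$. The unit ball therefore has an unbounded convex hull.

**2.3** Let $E$ be a Banach space, and give $\mathcal W=\mathcal Z_0\times E$ the quasi-norm $\|z\|+\|e\|$. It satisfies (4). We regard $\mathcal Z_0$ as a subspace of $\mathcal W$. For $w=(a,y,e)$ put

$$\nu(w)=\|a\|_1+\sup_k|y_k|+\|e\|.$$

This is a norm, and it is continuous because $\nu(w)\le2\|w\|$.

**Lemma.** *For each closed spanning cone $P$ in $\mathcal W$ there is a constant $K$ such that every $w$ with $\nu(w)\le1$ satisfies $w\leqq w'$ for some $w'$ with $\|w'\|\le K$.*

*Proof.* We write $O(1)$ for an element of $\mathcal W$ whose quasi-norm is bounded by an absolute constant. By (4), the sum of a fixed number of such elements is again $O(1)$. The same holds for the mean of any number of them lying in $H\times E$, since the quasi-norm is a norm there.

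(a) *A sequence of majorants.* By (D), there is $c\in(0,1]$ such that $2cv_n=p_n-p_n'$ for all $n$, with $p_n,p_n'\in P$ of quasi-norm at most $1/18$. For $u_n=(p_n+p_n')/2$ we have

$$u_n\pm cv_n\in P,\qquad\|u_n\|\le\tfrac12 .$$

Let $a^n$ be the $\ell_1$ component of $u_n$. Along a subsequence, $a^n$ converges coordinatewise to some $a$ with $\|a\|_1\le\frac12$. Along a further subsequence, restricting $a^n-a$ to successive finite blocks gives

$$a^n=a+d^n+r^n .$$

Here the $d^n$ have disjoint finite supports, $\|d^n\|_1\le1$, $\|r^n\|_1\le1$, and $\|r^n\|_1\to0$. By a diagonal selection we may also suppose that

$$\alpha_k(d^n)\to\gamma_k,\qquad|\gamma_k|\le1,$$

for every $k$. From now on $n$ runs through this subsequence. We can write

$$u_n=\sigma(a)+\sigma(d^n)+\sigma(r^n)+q_n,$$

where $q_n\in H\times E$ and $q_n=O(1)$.

Define

$$G_k^\pm(\tau)=\operatorname{Im}\big[(\gamma_k\pm c)(1-e^{-i\tau})\big],\qquad
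G^\pm(t)=\big(G_k^\pm(\theta_kt)\big)_{k\ge1}.$$

Each $G_k^\pm$ vanishes at $0$ and has Lipschitz constant at most $2$. Hence $G^\pm(t)\in H$ and

$$|G^\pm(t)-G^\pm(t')|_H\le4|t-t'|.\tag{5}$$

(b) *Averaging.* We claim that

$$G^\pm(t)\in P+O(1)\qquad\text{for all }t\ge0.\tag{6}$$

By (5), it suffices to treat $t=\log m$ for a positive integer $m$. Fix $m$, and let $M$ denote the mean over $m$ distinct indices $n$. Put $\bar d=Md^n$ and $\bar e=Me_n$. The element $M(u_n\pm cv_n)$ of $P$ equals

$$\sigma(a)+\sigma(\bar d)\pm c\,\sigma(\bar e)+Mq_n+M\sigma(r^n)
+\big[M\Omega(d^n)-\Omega(\bar d)\mp c\,\Omega(\bar e)\big].\tag{7}$$

The first four terms are $O(1)$. Since $m$ is fixed, the fifth tends to $0$ as the chosen indices tend to infinity.

It remains to compute the bracket. We have

$$-\Omega_k(\bar e)=\sin\theta_kt=\operatorname{Im}(1-e^{-i\theta_kt}).$$

Put $\beta_k=M\alpha_k(d^n)$. The supports of the $d^n$ being disjoint, $\alpha_k(\bar d)=e^{-i\theta_kt}\beta_k$. By (2), the $k$-th coordinate of the bracket is therefore within $2\theta_k$ of

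$$\operatorname{Im}\big[(\beta_k\pm c)(1-e^{-i\theta_kt})\big].$$

So the distance in $H$ from the bracket to $G^\pm(t)$ is at most

$$4+t\sum_k2^k\theta_k|\beta_k-\gamma_k| .$$

As the chosen indices tend to infinity, the last sum tends to $0$ by dominated convergence. For sufficiently large indices, (7) is thus $G^\pm(t)+O(1)$, with a bound independent of $m$. This proves (6).

(c) *Choosing the phases independently.* Let $(\tau_k)$ be any real sequence with $\tau_k=0$ for $k>N$. Put $\rho_j=0$ for $j>N$, and choose $\rho_N,\dots,\rho_1\in[0,2\pi)$, in this order, so that

$$\theta_k\sum_{j\ge k}\rho_j/\theta_j\equiv\tau_k\pmod{2\pi}.$$

The congruence holds for $k>N$ as well. With $t=\sum_j\rho_j/\theta_j$ we get $\theta_kt\equiv\tau_k+\varepsilon_k$ for every $k$, where

$$0\le\varepsilon_k=\theta_k\sum_{j<k}\rho_j/\theta_j\le8\pi\,4^{-k}.$$

Since $\sum2^k\varepsilon_k\le8\pi$, it follows from (6) that

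$$\big(G_k^\pm(\tau_k)\big)_{k\ge1}\in P+O(1).\tag{8}$$

Here either sign may be used, the same for all $k$, and the bound is independent of $N$ and $(\tau_k)$.

(d) *Obtaining both signs.* For each $k$ choose a sign such that $A=\operatorname{Re}\gamma_k\pm c$ satisfies $|A|\ge c$. Put $B=\operatorname{Im}\gamma_k$ and $R=\sqrt{A^2+B^2}\le2$. For this sign,

$$G_k^\pm(\tau)=A\sin\tau+B(1-\cos\tau)$$

has range $[B-R,B+R]$. This interval contains $[-c^2/3,c^2/3]$, because

$$R-|B|=\frac{A^2}{R+|B|}\ge\frac{c^2}{3}.$$

Let $h$ be finitely supported, with $\sup|h_k|\le c^2/3$. Split it into two sequences according to the sign chosen for each $k$. Each of the two has the form (8), with $\tau_k=0$ off its support. Hence $h\in P+O(1)$. Applying this to $-h$, we obtain

$$h\leqq O(1).\tag{9}$$

(e) *Conclusion.* Let $w=(a,y,e)$ and $\nu(w)\le1$. The sequence $y-\Omega(a)$ belongs to $H$, and its coordinates are at most $1$ in absolute value. Let $h'$ be a truncation of it whose remainder has $H$-norm at most $1$. Then $\|w-h'\|\le2$. Now apply (9) to $c^2h'/3$. This gives the assertion, with $K$ an absolute multiple of $c^{-2}$. ∎

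**2.4 Proof of (i) and (ii).** Consider the following condition on a cone $P$.

**(C)** For every neighborhood $U$ of $0$, the set $U-P$ contains a convex neighborhood of $0$.

By the Lemma, every closed spanning cone in $\mathcal W$ satisfies (C), since

$$\{w:\nu(w)<\varepsilon/K\}\subseteq\{w:\|w\|\le\varepsilon\}-P .$$

So does every spanning cone: if $V$ is a balanced neighborhood with $V+V\subseteq U$, then $V-\overline P\subseteq U-P$.

We next show that, in any F-space, (C) and (G) give a saddle-point. Take $U$ from (G), and an open convex neighborhood $W\subseteq U-P$ of $0$. Put

$$A=\{(z,r):g(x)+z\geqq0\text{ and }r\le f(x)-f(x_0)\text{ for some }x\in X\},$$

$$B=\{(z,r):r>0,\ z\in rW\}.$$

Both sets are convex, and $B$ is open. Suppose that $(z,r)\in A\cap B$. Then $z\in tW$ for some $0<t<r$, so $z\leqq tu$ for some $u\in U$. Condition (G) gives $r\le t$, a contradiction.

An open convex set can be separated from a disjoint convex set in any linear topological space. Since $(0,0)\in A\cap\overline B$, there is a continuous functional $\lambda r-z_0^*(z)$ which is non-positive on $A$ and positive on $B$. As $(0,1)\in B$, we may take $\lambda=1$. The points $(z,0)\in A$ with $z\in P$ show that $z_0^*\geqq0$. The points $(-g(x),f(x)-f(x_0))\in A$ give (1). Together with 1.2, this proves (ii).

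Now let $P$ be a closed cone satisfying (C), and let $z\notin P$. Choose $U$ so that $z+U$ misses $P$. Then $z+U-P$ also misses $P$, and it contains an open convex neighborhood of $z$. Hence some closed half-space contains $P$ and excludes $z$.

Finally, let $C$ be a closed spanning convex set in $\mathcal W$. The closed cone $Q$ generated by $C\times\{1\}$ spans $\mathcal Z_0\times(E\times\mathbb R)$, so it is an intersection of closed half-spaces. Since $C=\{w:(w,1)\in Q\}$, assertion (i) follows.

**2.5 Proof of (iii).** The idea is that of Kalton's embedding of Ribe's space in $(L_p)$ [9]. Take independent random variables $\xi_j,\eta_k,\omega_j$ on $[0,1]$, with $\xi_j,\eta_k$ standard Cauchy and $\omega_j$ uniform on $(0,1)$. Put

$$\zeta_{kj}=-\theta_k\,\omega_j^{-1}\cos(\theta_k\log\omega_j).$$

Then $\mathbb E[\zeta_{kj};\,\omega_j>r]=\sin(\theta_k\log r)$ for $0<r\le1$.

For finitely supported $a$, let $R_k(a)=\sum_ja_j\zeta_{kj}-\Omega_k(a)$. If $\|a\|_1=1$, this is the sum of $\sum_ja_j\zeta_{kj}1_{\{\omega_j\le|a_j|\}}$ and a sum of independent centered variables. For $0<p<1$, the first part has $p$-th absolute moment at most

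$$\theta_k^p\sum_j|a_j|^p\int_0^{|a_j|}r^{-p}\,dr=\frac{\theta_k^p}{1-p}.$$

The second has variance at most $\theta_k^2\sum_ja_j^2\int_{|a_j|}^1r^{-2}dr\le\theta_k^2$. By homogeneity,

$$\mathbb E|R_k(a)|^p\le C_p\,\theta_k^p\,\|a\|_1^p .\tag{10}$$

On pairs $z=(a,y)$ of finitely supported sequences define the linear map

$$Tz=\sum_ja_j\xi_j+\sum_k2^k\eta_k\Big(y_k-\sum_ja_j\zeta_{kj}\Big).$$

The series converges in $(L_p)$, since $\sum(2^k\theta_k)^p<\infty$. We have $Tz=\Gamma(z)-\Delta(a)$, where

$$\Gamma(z)=\sum_ja_j\xi_j+\sum_k2^k\big(y_k-\Omega_k(a)\big)\eta_k,\qquad
\Delta(a)=\sum_k2^k\eta_kR_k(a).$$

The variable $\Gamma(z)$ is distributed as $\|z\|\xi_1$, and (10) gives $\mathbb E|\Delta(a)|^p\le C_p'\|a\|_1^p$. Hence $T$ is continuous into $(L_p)$.

Conversely, suppose that $Tz_n\to0$ in measure, where $z_n=(a^n,y^n)$. If $a\ne0$, then $Tz$ is the sum of a Cauchy variable of scale $\|a\|_1$ and an independent variable, so its density is at most $1/(\pi\|a\|_1)$. It follows that $\|a^n\|_1\to0$. Then $\Delta(a^n)$, and hence $\Gamma(z_n)$, tend to $0$ in measure. Thus $\|z_n\|\to0$.

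By density and completeness, $T$ extends to an isomorphism of $\mathcal Z_0$ onto a closed subspace of $(S)$ and of each $(L_p)$, $p<1$. The Theorem is proved. ∎

**2.6** We now examine how much can be asked of such a space. Let $\mathcal Z$ be an F-space. Say that (G) *suffices for* $P$ if every program which is ordered by $P$ and satisfies (G) has a saddle-point. Recall that $P$ is *normal* if the sets $(U-P)\cap(U+P)$, for neighborhoods $U$ of $0$, form a base at $0$.

(a) *If $P$ is closed and spanning, then (G) suffices for $P$ if and only if (C) holds.*

*Proof.* One direction was shown in 2.4. Suppose that (C) fails for $U$, which we may take balanced, and let $(V_n)$ be a decreasing base at $0$. By (D), the set $4^{-n}\operatorname{conv}(P\cap V_n)-P$ is a convex neighborhood of $0$. We can therefore choose

$$h_n\in4^{-n}\operatorname{conv}(P\cap V_n),\qquad h_n\notin U-P .$$

On the finitely supported non-negative sequences put $f(x)=\sum2^{-n}x_n$ and $g(x)=-\sum x_nh_n$. If $g(x)+tz\geqq0$ with $z\in U$ and $t>0$, then $x_nh_n\leqq tz$, whence $x_n<t$ for every $n$. Thus $0$ is the only feasible point, and (G) holds. A multiplier would satisfy $z_0^*(h_n)\ge2^{-n}$, by (1). But continuity gives $z_0^*(h_n)\le4^{-n}$ for large $n$.

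(b) *If (G) suffices for some closed spanning normal cone, then $\mathcal Z$ is locally convex.*

*Proof.* By (a), each $U-P$ contains a symmetric convex neighborhood of $0$. For balanced $U$, this neighborhood lies in $(U-P)\cap(U+P)$.

(c) *If (G) suffices for $P=\{0\}$, then $\mathcal Z$ is locally convex.*

*Proof.* Let $f$ be a continuous linear functional on a closed subspace $X$, and put $g(x)=-x$. Then $x_0=0$ and (G) holds. By (1), a multiplier is a continuous extension of $f$. Now apply Kalton's theorem, quoted in 1.4.

Thus the word "spanning" cannot be removed from (i) or (ii) in any F-space which is not locally convex.

(d) *Let $0<p<1$. Every separable complete $p$-normed space containing a copy of $(\ell_p)$ has a closed spanning cone for which (G) does not suffice.*

*Proof.* Choose $u_n$ with $\|u_n\|^p\le L$ and $\|\sum\lambda_nu_n\|^p\ge2\sum|\lambda_n|^p$. Let $(z_n)$ be dense in the unit ball. The elements

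$$w=\sum(\lambda_nu_n+\mu_nz_n),\qquad\lambda\in\ell_p,\quad|\mu_n|\le\lambda_n,$$

form a cone. It spans, because successive approximation writes every vector as $\sum\mu_nz_n$ with $\mu\in\ell_p$. Also

$$\sum\lambda_n^p\le\|w\|^p\le(L+1)\sum\lambda_n^p .$$

Hence $\|w\|^p\le(L+1)\|w+w'\|^p$ for all $w,w'$ in this cone, and therefore in its closure. The closure is thus normal, and (b) applies.

Every infinite-dimensional closed subspace of $(\ell_p)$, $p<1$, contains a copy of $(\ell_p)$ (Stiles [16]). So none of them has property (ii), although a closed subspace of $(L_p)$ which is not locally convex does have it.

## 3. Applications.

**3.1** The Theorem covers antisymmetric orderings to which [5] does not apply. For example, let

$$P=\Big\{(a,y)\in\mathcal Z_0:\ a_j\ge0\text{ for all }j,\ \ \sup_k|y_k|\le\sum_ja_j\Big\}.$$

This cone is closed and contains no line. Given $z=(a,y)$, put $u=\sigma(|a|)+\lambda v_1$. For large $\lambda$, both $u$ and $u+z$ belong to $P$, so $P$ spans. Its core is empty, because the projection of $\mathcal Z_0$ onto $\ell_1$ would carry a core point to a core point of the orthant.

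The Theorem concerns (G), and does not make (R'') sufficient. Indeed, the first example of 1.3 can be lifted from $\ell_1$ to $\mathcal Z_0$, ordered by $\{(a,y):a\geqq0\}$.

**3.2** Every Banach space has a closed spanning cone containing no line, and so do $(S)$, $(s)$, $(\ell_p)$ and $(L_p)$. Two quotients of $\mathcal Z_0$ show that such an ordering need not exist.

**Corollary.** (a) *There is an infinite-dimensional, separable, locally bounded F-space $\mathcal Z_1$ whose only closed spanning convex subset is $\mathcal Z_1$ itself. More generally, if $E$ is a Banach space, every closed spanning convex subset of $\mathcal Z_1\times E$ has the form $\mathcal Z_1\times C$.*

(b) *There is a locally bounded F-space $\mathcal Z_2$ containing a line $L$ such that $\mathcal Z_2/L$ is isomorphic to $\ell_1$ and every closed spanning cone contains $L$.*

*Proof.* Put $b_k=(0,2^{-k}e_k)\in H$, so that $\|\sum\lambda_kb_k\|=\sum|\lambda_k|$ and $\nu(b_k)=2^{-k}$. Let $z^*$ be a continuous functional on $\mathcal Z_0$. The Lemma, applied to the cone $\{z^*\ge0\}$, shows that $z^*$ is bounded on $\{\nu\le1\}$. Hence

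$$\sup_k2^k|z^*(b_k)|<\infty.\tag{11}$$

(a) We form a proper closed weakly dense subspace, as in Kalton [8]. Let $(d_n)$ list the vectors $v_j$ and $b_k$, each infinitely often. With $\delta=1/200$, let $N$ be the closed span of the vectors

$$b_{5n}-\delta\,10^{-n}d_n\qquad(n\ge1).$$

If $z^*$ vanishes on $N$, then by (11) the numbers $z^*(d_n)=\delta^{-1}10^nz^*(b_{5n})$ tend to $0$. Hence $z^*=0$.

To see that $N\ne\mathcal Z_0$, write a finite combination of its generators as $w=b-d$, where $b=\sum\lambda_nb_{5n}$. Repeated use of (4) gives

$$\|d\|\le\delta\sum9^n10^{-n}|\lambda_n|\le\delta\|b\|.$$

Since $\|b\|\le9(\|w\|+\|d\|)$, it follows that $\|b\|\le10\|w\|$. The $\ell_1$ component of $w$ therefore has norm at most $\|d\|\le\|w\|/20$. If such vectors tended to $v_1$, their $\ell_1$ components would tend to $e_1$, while $\limsup\|w\|\le9$. This is impossible, so $v_1\notin N$.

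The quotient $\mathcal Z_1=\mathcal Z_0/N$ is non-zero and has no non-null continuous linear functional, so it is infinite-dimensional. Take a closed spanning convex subset of $\mathcal Z_1\times E$. Its inverse image in $\mathcal Z_0\times E$ is closed, convex, spanning, and invariant under translation by $N$. By (i), it is an intersection of closed half-spaces. Their defining functionals vanish on $N$, hence on $\mathcal Z_0$. This proves (a).

(b) Let $N'=\{\sum\lambda_kb_k\in H:\sum\lambda_k=0\}$, and put $\mathcal Z_2=\mathcal Z_0/N'$ and $L=H/N'$. Then $L$ is a line, and $\mathcal Z_2/L\cong\mathcal Z_0/H\cong\ell_1$. A continuous functional vanishing on $N'$ takes the same value at every $b_k$. By (11), it vanishes on $H$. As in (a), the inverse image of a closed spanning cone must therefore contain $H$. ∎

Part (b) may be compared with Kalton's one-dimensional extension of $\ell_1$ in [10], in which every closed infinite-dimensional *subspace* contains a fixed line.

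By (a), every closed spanning cone in $\mathcal Z_1\times\mathbb R^n$ has an interior. In these spaces, none of which is locally convex, the core hypothesis of [5] follows from the other hypotheses on the cone.

**3.3** These results have an economic reading. Let $\mathcal Z_0$ be the commodity space, ordered by any spanning cone $P$. A non-empty closed convex production set $Y$ with free disposal contains a translate of $-P$, so it spans. By (i), it is determined by its profit function $\pi(z^*)=\sup z^*(Y)$:

$$Y=\{z:z^*(z)\le\pi(z^*)\text{ for all continuous }z^*\geqq0\}.$$

Thus the duality between technologies and prices can hold for every spanning ordering of a space which is not locally convex. On the other hand, the extension of Debreu's theorem proposed in [5], 3.3, relies on ordering a complete metric commodity space by suitable cones. In $\mathcal Z_1$ the only closed spanning cone is the whole space, for which all commodity bundles are equivalent.

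## FOOTNOTES

1/ All spaces are real. Cones are convex, contain $0$, and may contain lines; $z\geqq z'$ means $z-z'\in P$. A convex set *spans* if its affine hull is the whole space; for a cone this means $P-P=\mathcal Z$. The *core* is the algebraic interior. The whole space counts as an empty intersection of half-spaces. As in [5], $(S)$ is the space of measurable functions on $[0,1]$ with convergence in measure, and $(s)$ is the space of all sequences.

2/ The argument in [5], 3.1, needs an element bounded away from zero, and $(\ell_p)$, $p<\infty$, has none. Given $y\geqq0$ in $(\ell_p)$, choose distinct $j_n$ with $y_{j_n}\le4^{-n}$. Let $w_{j_n}=2^{-n}$, the other coordinates being zero. Then $y-tw$ lies outside the orthant for every $t>0$.

3/ In [5] the objective may be vector-valued. Once its multiplier $y_0^*$ is fixed, the saddle-point inequalities involve only the real concave function $y_0^*\circ f$, to which our results apply.

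4/ Take a base of closed balanced neighborhoods with $V_{n+1}+V_{n+1}\subseteq V_n$. The sets $(P\cap V_n)-(P\cap V_n)$ are balanced and absorbing, and define a finer metrizable linear topology. This topology is complete, because a series with $n$-th term in $P\cap V_n$ converges and its remainder after $n$ terms lies in $P\cap V_n$. By the open mapping theorem, the two topologies coincide.
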